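\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Strong integral ISS for linear systems]{Exact conditions for strong integral input-to-state stability of infinite dimensional linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear systems on Banach spaces with a possibly unbounded input operator, we show that strong integral input-to-state stability (siISS) is equivalent to strong input-to-state stability (sISS) with respect to $L^1\cap E_\Phi$ for some Young function $\Phi$. The state spaces on which $L^\infty$-sISS always implies siISS are exactly those without a complemented copy of $c_0$. This settles a conjecture of Nabiullin and Schwenninger. On these spaces sISS with respect to $L^1\cap L^\infty$ already suffices, and we determine all integral gains. Finally, let $A$ generate a strongly stable semigroup on a complex Hilbert space. Then every siISS system with generator $A$ and finite-dimensional input space is $E_\Phi$-sISS for some Young function $\Phi$ if and only if the resolvent of $A$ exists and is bounded on the imaginary axis outside a compact interval.
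\end{abstract}

\maketitle

\section{Introduction}
\emph{Input-to-state stability (ISS)} and \emph{integral input-to-state stability (iISS)}, both due to Sontag \cite{So89,So98}, bound the state of a control system by a decaying term and a term measuring the input. We study them for linear systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0,\quad x(0)=x_0,
\end{equation}
with a semigroup generator $A$ on a Banach space $X$ and an input operator $B$ that may be unbounded. For exponentially stable semigroups the relation between the two notions is now understood. Jacob, Nabiullin, Partington and Schwenninger \cite{JNPS} identified iISS with ISS with respect to the Orlicz space $E_\Phi$ of some Young function $\Phi$. Preu\ss ler and Schwenninger \cite{PS} proved that $L^\infty$-ISS implies iISS under geometric assumptions such as reflexivity of $X$. Arora, Preu\ss ler and Schwenninger \cite{APS} removed these assumptions, by showing that $L^\infty$-admissibility always improves to Orlicz admissibility on bounded time intervals.

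If the semigroup is only strongly stable, one obtains \emph{strong ISS (sISS)}, see \cite{MW}, and \emph{strong integral ISS (siISS)}. These require estimates that are uniform on the whole half-line, which the results above do not provide. The main theorem of Nabiullin and Schwenninger \cite[Thm.~3.3]{NS} states that $E_\Phi$-sISS for some Young function $\Phi$ implies siISS. They disproved the converse by an example whose state and input spaces are $L^1(0,\infty)$, and they conjectured that $L^\infty$-sISS does not imply siISS \cite[Sec.~4]{NS}. We know of no earlier answer to this conjecture.

In this article we replace their sufficient condition by a necessary and sufficient one: a system is siISS if and only if it is sISS with respect to $L^1\cap E_\Phi$ for some Young function $\Phi$, Theorem \ref{thm:char}. If $X$ contains no complemented copy of $c_0$, for instance if $X$ is reflexive or an $L^1$-space, no Young function is needed and $(L^1\cap L^\infty)$-sISS already implies siISS. Every other Banach space carries a system with scalar input which is $L^\infty$-sISS but not siISS, Theorem \ref{thm:c0}. This proves the conjecture and identifies all spaces on which counterexamples exist. In particular, the equivalence in \cite{APS} does not extend to the strong setting in either direction. On spaces without a complemented copy of $c_0$ we also find all functions that can serve as the gain under the integral, Theorem \ref{thm:gain}. There the $\Delta_2$-condition in \cite[Thm.~3.9]{NS} is superfluous.

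We also determine when the condition of \cite{NS} is necessary. For an individual system this is decided by a growth condition, Theorem \ref{thm:young}. For a strongly stable semigroup on a complex Hilbert space, the condition is necessary for all $B$ with finite-dimensional input space exactly when the resolvent of $A$ is bounded on the imaginary axis at high frequencies. The same bound characterizes the generators for which finite-time $L^\infty$-admissibility always implies siISS, Theorem \ref{thm:hilbert}.

The idea of obtaining Orlicz estimates from uniform integrability and the geometry of $X$ is used on bounded intervals in \cite{PS}. What is different on the half-line is that an input may live on a set of small measure that is spread over a very long time. The counterexamples in Section \ref{sec:3} are built from such thinly spread inputs.

Section \ref{sec:2} fixes the notation and restates the stability notions in terms of the input map. The results are proved in Section \ref{sec:3}.

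\section{Admissibility, stability and integral gains}\label{sec:2}
Let $X\neq\{0\}$ and $U$ be Banach spaces over $\mathbb K\in\{\mathbb R,\mathbb C\}$ and let $A$ generate a $C_0$-semigroup $T=(T(t))_{t\ge0}$ on $X$. As usual, $T_{-1}$ is its extension to the extrapolation space $X_{-1}$, with generator $A_{-1}$ and $D(A_{-1})=X$, see \cite[Sec.~II.5]{EN}. For $B\in\mathcal L(U,X_{-1})$ we denote the system \eqref{eq:sys} by $\Sigma(A,B)$ and call it a system \emph{on $X$}. Its mild solutions are
\[
x(t)=T(t)x_0+\int_0^tT_{-1}(t-s)Bu(s)\,ds .
\]
We write $|u|$ for the function $s\mapsto\|u(s)\|_U$, $\|u\|_p$ for the $L^p$-norm and $\lambda$ for Lebesgue measure. Integrals without limits are taken over $(0,\infty)$. Let $\cU$ be the space of all $u\in L^\infty(0,\infty;U)$ with bounded support. For integrable $u$ with bounded support we set
\[
Su=\int T_{-1}(s)Bu(s)\,ds\in X_{-1}.
\]

The class $\cK$ consists of the continuous, strictly increasing functions $\mu\colon[0,\infty)\to[0,\infty)$ with $\mu(0)=0$, and $\cK_\infty$ of its unbounded members.

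\begin{definition}
An \emph{Orlicz function} is a convex function $\Psi\in\cK$. It is a \emph{Young function} if $\Psi(s)/s$ tends to $0$ as $s\to0$ and to $\infty$ as $s\to\infty$. It satisfies the \emph{global $\Delta_2$-condition} if $\sup_{s>0}\Psi(2s)/\Psi(s)<\infty$.
\end{definition}

These Young functions are the ones used in \cite{JNPS,NS}. For an Orlicz function $\Psi$ we let
$\|u\|_\Psi=\inf\{k>0\mid\int\Psi(|u|/k)\le1\}$, and $E_\Psi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in the Orlicz space with this norm. We have $\|u\|_\Psi\le1$ if and only if $\int\Psi(|u|)\le1$. Convexity and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\|u\|_\Psi\le\max\Big\{1,\int\Psi(|u|)\Big\},\qquad
\int_0^t|u|\le t\,\Psi^{-1}\Big(\frac1t\int\Psi(|u|)\Big).
\end{equation}
Below, $Z$ stands for $L^p$ with $1\le p\le\infty$, for $E_\Psi$, or for the intersection of one of these with $L^1$. Intersections carry the sum of the two norms.

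\begin{definition}
The system $\Sigma(A,B)$ is \emph{$Z$-admissible} if $Su\in X$ for all $t>0$ and $u\in Z(0,t;U)$. Call $\beta\colon X\times[0,\infty)\to[0,\infty)$ a \emph{decay function} if, for each $x\ne0$, the function $\beta(x,\cdot)$ is continuous and strictly decreases to $0$.
\begin{enumerate}
\item The system is \emph{$Z$-sISS} if it is $Z$-admissible and there are a decay function $\beta$ and $\sigma\in\cK$ such that, for all $t\geq0$, $x_0\in X$ and $u\in Z(0,t;U)$,
\[
\|x(t)\|\le\beta(x_0,t)+\sigma(\|u\|_{Z(0,t;U)}).
\]
\item The system is \emph{siISS with gain $\mu\in\cK$} if it is $L^\infty$-admissible and there are a decay function $\beta$ and $\theta\in\cK_\infty$ such that, for all $t\ge0$, $x_0\in X$ and $u\in L^\infty(0,t;U)$,
\[
\|x(t)\|\le\beta(x_0,t)+\theta\Big(\int_0^t\mu(|u|)\Big).
\]
It is \emph{siISS} if this holds for some $\mu\in\cK$.
\end{enumerate}
\end{definition}

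Recall that $T$ is \emph{strongly stable} if every orbit tends to zero. Part (i) of the next proposition is essentially \cite[Prop.~2.7]{NS}. The function $\theta_0$ in its proof is taken from \cite{JNPS,NS}.

\begin{proposition}\label{prop:basic}
Both $Z$-sISS and siISS imply
\begin{equation}\label{eq:H}
\text{$T$ is strongly stable and $\Sigma(A,B)$ is $L^\infty$-admissible.}\tag{H}
\end{equation}
Assume \eqref{eq:H} and let $\mu\in\cK$.
\begin{enumerate}
\item The system is $Z$-sISS if and only if there is $c>0$ with $\|Su\|\le c\|u\|_Z$ for all $u\in\cU$.
\item The following are equivalent.
\begin{enumerate}
\item The system is siISS with gain $\mu$.
\item There is $\theta\in\cK_\infty$ with $\|Su\|\le\theta(\int\mu(|u|))$ for all $u\in\cU$.
\item If $u_n\in\cU$ and $\int\mu(|u_n|)\to0$, then $\|Su_n\|\to0$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Strong stability follows by taking $u=0$. Let $u\in\cU$ and $x_0\ne0$. For large $t$ the input $u(t-\cdot)$ produces the state $x(t)=T(t)x_0+Su$. Letting $t\to\infty$ gives (a)$\Rightarrow$(b). For a $Z$-sISS system it gives $\|Su\|\le\sigma(\|u\|_Z)$, so that $c=\sigma(1)$ works by homogeneity. For the converse implications use
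$\beta(x,t)=e^{-t}\|x\|+\sup_{s\ge t}\|T(s)x\|$. In (i), the bound extends to $Z(0,t;U)$ because this space embeds into $L^1(0,t;U)$ and contains $L^\infty(0,t;U)$ densely.

Clearly (b) implies (c). Assume (c). Then
\[
\theta_0(\alpha)=\sup\Big\{\|Su\|\Bigm| u\in\cU,\ \int\mu(|u|)\le\alpha\Big\}
\]
is nondecreasing and tends to $0$ as $\alpha\to0$. Cutting the time axis into $n$ intervals with equal shares of $\int\mu(|u|)$ shows that $\theta_0(\alpha)\le n\theta_0(\alpha/n)$. Hence $\theta_0$ is finite, and (b) holds with $\theta(\alpha)=\alpha+\int_1^2\theta_0(\alpha s)\,ds$.
\end{proof}

Under \eqref{eq:H} we put $M=\sup_{t\ge0}\|T(t)\|<\infty$ and $J_hx=\frac1h\int_0^hT_{-1}(s)x\,ds$ for $h>0$. The operator $J_h$ belongs to $\mathcal L(X_{-1},X)$ and commutes with the semigroup. On $X$ it has norm at most $M$ and tends strongly to $I$ as $h\to0$. In particular $J_hB\in\mathcal L(U,X)$, and for $u\in\cU$ and $t>0$ we have
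\begin{gather}
\|J_hSu\|\le M\|J_hB\|\,\|u\|_1,\label{eq:J}\\
Su=S(\chi_{(0,t)}u)+T(t)S(u(t+\cdot)).\label{eq:split}
\end{gather}
We shall also use the nondecreasing function
\[
\kappa(r)=\sup\{\|Su\|\mid u\in\cU,\ \|u\|_\infty\le1,\ \|u\|_1\le r\}\in[0,\infty],\qquad r>0.
\]
If $\kappa(r)<\infty$, then by homogeneity
\begin{equation}\label{eq:kappa}
\|Su\|\le\kappa(r)\max\{\|u\|_\infty,\|u\|_1/r\},\qquad u\in\cU.
\end{equation}
Thus $\kappa$ is finite either everywhere or nowhere. Under \eqref{eq:H}, it is finite exactly when the system is $(L^1\cap L^\infty)$-sISS.

\section{Main results}\label{sec:3}
We begin with the characterization of siISS. By \cite[Thm.~3.5]{NS}, a system whose gain $\mu$ is a Young function is $E_\mu$-sISS. The first lemma shows that convexity of the gain can always be arranged. It uses the chattering inputs familiar from relaxation in optimal control. For $\mu\in\cK$ let
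\[
\breve\mu(r)=\inf\{p\mu(a)+(1-p)\mu(a')\mid a,a'\ge0,\ p\in[0,1],\ pa+(1-p)a'=r\}.
\]
This is the largest convex function below $\mu$. It is continuous on $[0,\infty)$.

\begin{lemma}\label{lem:convex}
Let $B\ne0$ and $\mu\in\cK$. Then $\Sigma(A,B)$ is siISS with gain $\mu$ if and only if $\breve\mu$ is an Orlicz function and $\Sigma(A,B)$ is siISS with gain $\breve\mu$. In this case the system is $E_{\breve\mu}$-sISS.
\end{lemma}

\begin{proof}
Sufficiency is clear from $\breve\mu\le\mu$. Let $\mu$ be a gain and let $\theta$ be as in Proposition \ref{prop:basic}(ii)(b). Consider a step function $u=\sum_jr_jv_j\chi_{I_j}$ with finitely many disjoint bounded intervals $I_j$, unit vectors $v_j$ and $r_j\geq0$. Given $\eps>0$, choose convex combinations $r_j=p_ja_j+(1-p_j)a_j'$ with
\[
\sum_j\lambda(I_j)\big(p_j\mu(a_j)+(1-p_j)\mu(a_j')\big)\le\int\breve\mu(|u|)+\eps .
\]
Divide $I_j$ into $n$ equal intervals. Let $u_n$ equal $a_jv_j$ on the first fraction $p_j$ of each of them and $a_j'v_j$ on the remainder, and let $u_n=0$ outside $\bigcup_jI_j$. Then $\int\mu(|u_n|)$ is the left-hand side above. Since $s\mapsto T(s)J_hBv_j$ is continuous in $X$, we have $J_hSu_n\to J_hSu$. Letting $n\to\infty$ and then $\eps\to0$ gives
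\[
\|J_hSu\|\le M\theta\Big(\int\breve\mu(|u|)\Big).
\]
Every $u\in\cU$ is the a.e.\ limit of uniformly bounded step functions supported in a common bounded interval. By \eqref{eq:J} and dominated convergence, the inequality therefore holds on $\cU$. With $h\to0$ we obtain
\begin{equation}\label{eq:relaxed}
\|Su\|\le M\theta\Big(\int\breve\mu(|u|)\Big),\qquad u\in\cU.
\end{equation}

If $\breve\mu=0$, then $J_hBv=h^{-1}S(v\chi_{(0,h)})=0$ for all $v\in U$ and $h>0$, and so $B=0$. Hence $c:=\breve\mu(r_0)/r_0>0$ for some $r_0>0$, and convexity gives $\mu(s)\ge\breve\mu(s)\ge cs$ for $s\ge r_0$. For every $a>0$ the affine function $s\mapsto\min\{c,\mu(a)/r_0\}(s-a)$ then lies below $\mu$. So $\breve\mu>0$ on $(0,\infty)$, and $\breve\mu$ is an Orlicz function. By \eqref{eq:relaxed} it is a gain, and $\|Su\|\le M\theta(1)\|u\|_{\breve\mu}$ by homogeneity.
\end{proof}

The following theorem contains \cite[Thm.~3.3]{NS}, which is the implication (ii)$\Rightarrow$(i) for Young functions. The last step of its proof is a variant of de la Vall\'ee Poussin's construction for uniformly integrable sets.

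\begin{theorem}\label{thm:char}
For every system $\Sigma(A,B)$ the following are equivalent.
\begin{enumerate}
\item $\Sigma(A,B)$ is siISS.
\item $\Sigma(A,B)$ is $E_\Psi$-sISS for some Orlicz function $\Psi$.
\item $\Sigma(A,B)$ is $(L^1\cap E_\Phi)$-sISS for some Young function $\Phi$.
\item Condition \eqref{eq:H} holds and $\lim_{r\to0}\kappa(r)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is trivial for $B=0$ and follows from Lemma \ref{lem:convex} otherwise.

(ii)$\Rightarrow$(iii). The function $\Phi(s)=s\Psi(s)$ is a Young function, and $\Psi(s)\le\Psi(1)s+\Phi(s)$ for all $s\geq0$. By \eqref{eq:jensen}, $\|u\|_1+\|u\|_\Phi\le1$ implies $\|u\|_\Psi\le\Psi(1)+1$. Now apply Proposition \ref{prop:basic}(i).

(iii)$\Rightarrow$(iv). If $\|u\|_\infty\le1$, then $\Phi(|u|/k)\le|u|\Phi(1/k)$ for all $k>0$. Therefore
\begin{equation}\label{eq:fund}
\|u\|_\Phi\le\frac1{\Phi^{-1}(1/r)}\qquad\text{if }\|u\|_\infty\le1\text{ and }\|u\|_1\le r.
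\end{equation}
It follows that $\kappa(r)\le c\,(r+1/\Phi^{-1}(1/r))\to0$ as $r\to0$.

(iv)$\Rightarrow$(i). For $j\ge0$ choose $r_j>0$ with $\kappa(r_j)\le4^{-j}$. Take $\mu\in\cK$ with $\mu(s)\ge s$ for all $s$ and $\mu(2^j)\ge1/r_j$ for all $j$. Let $u\in\cU$ and $\int\mu(|u|)\le\alpha\le1$. The restriction of $u$ to $\{|u|\le1\}$ has $L^1$-norm at most $\alpha$, and the set $\{2^j<|u|\le2^{j+1}\}$ has measure at most $\alpha r_j$. Splitting $u$ accordingly into finitely many parts, we get
\[
\|Su\|\le\kappa(\alpha)+\sum_{j=0}^\infty2^{j+1}\kappa(\alpha r_j).
\]
The $j$th summand is at most $2^{1-j}$, so the right-hand side tends to $0$ as $\alpha\to0$. By Proposition \ref{prop:basic}(ii), $\mu$ is a gain.
\end{proof}

The behaviour of $\kappa$ at infinity decides whether $L^1$ can be omitted in (iii).

\begin{theorem}\label{thm:young}
The system $\Sigma(A,B)$ is $E_\Phi$-sISS for some Young function $\Phi$ if and only if it is siISS and $\lim_{r\to\infty}\kappa(r)/r=0$.
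\end{theorem}

\begin{proof}
An $E_\Phi$-sISS system is siISS by Theorem \ref{thm:char}. With $s=\Phi^{-1}(1/r)$, inequality \eqref{eq:fund} gives $\kappa(r)/r\le c\,\Phi(s)/s$, which tends to $0$ as $r\to\infty$.

Conversely, Theorem \ref{thm:char} provides an Orlicz function $\Psi$ with $\|Su\|\le c\|u\|_\Psi$ on $\cU$. By \eqref{eq:kappa}, for each $j\ge1$ there is $C_j>0$ with
\[
\|Su\|\le2^{-j}\|u\|_1+C_j\|u\|_\infty,\qquad u\in\cU.
\]
Choose a sequence $a_1>a_2>\dots$ tending to $0$ with $C_ja_j\le2^{-j}$, and $w_0\in\cK$ with $w_0(a_{j+1})=2^{-j}$ for $j\geq 1$. Put $w=w_0+\Psi/a_1\in\cK_\infty$. Then $\Phi(s)=\int_0^{2s}w$ is a Young function with $\Phi(s)\ge sw(s)$. Hence $\Phi(s)\ge\Psi(s)$ for $s>a_1$, and $\Phi(s)\ge2^{-j}s$ for $s>a_{j+1}$.

Let $u\in\cU$ with $\int\Phi(|u|)\le1$. Let $u_0$ be its restriction to $\{|u|>a_1\}$ and $u_j$ its restriction to $\{a_{j+1}<|u|\le a_j\}$. The series $\sum_{j\geq0}u_j$ converges to $u$ in $L^1\cap L^\infty$, so
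\[
\|Su\|\le c\|u_0\|_\Psi+\sum_{j=1}^\infty\Big(\int\Phi(|u_j|)+2^{-j}\Big)\le c+2 .\qedhere
\]
\end{proof}

Next we ask when finiteness of $\kappa$ forces $\kappa(r)\to0$ as $r\to0$. Two lemmata are needed. The first is a form of the criterion of Emmanuele and Schlumprecht for complemented copies of $c_0$, see \cite{Em,Sch}. We include its short proof.

\begin{lemma}\label{lem:c0}
Let $X$ contain no complemented copy of $c_0$. Suppose that $Q_n\in\mathcal L(X)$ tends strongly to $0$ and that $(y_n)_{n\geq1}\subset X$ satisfies
\begin{equation}\label{eq:wuc}
\sup\Big\{\Big\|\sum_{n=1}^Na_ny_n\Big\|\Bigm| N\ge1,\ |a_n|\le1\Big\}<\infty.
\end{equation}
Then $\|Q_ny_n\|\to0$.
\end{lemma}

\begin{proof}
Otherwise, after passing to a subsequence, there is a bounded sequence $(z_n^*)\subset X^*$ with $z_n^*(Q_ny_n)=1$. The functionals $y_n^*=z_n^*\circ Q_n$ tend weak$^*$ to $0$. By \eqref{eq:wuc}, $\sum_n|x^*(y_n)|<\infty$ for all $x^*\in X^*$, so $y_n\to0$ weakly. Passing to a further subsequence, we may assume $|y_m^*(y_n)|\le4^{-\max\{m,n\}}$ for $m\ne n$. The operators
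\[
V\colon c_0\to X,\quad Va=\sum_na_ny_n,\qquad W\colon X\to c_0,\quad Wx=(y_m^*(x))_m,
\]
are bounded, and $\|WV-I\|\le\sum_{n\geq1}4^{-n}<1$. Thus $V$ is an isomorphic embedding and $V(WV)^{-1}W$ is a projection onto its range, a contradiction.
\end{proof}

The second lemma supplies counterexamples. Its building blocks are upwind discretizations of the translation semigroup, driven by long trains of short pulses.

\begin{lemma}\label{lem:real}
Let $X$ contain a complemented copy of $c_0$ and let $(m_n)_{n\geq1}$ and $(\gamma_n)_{n\geq1}$ be positive sequences. Then there are a system on $X$ with $U=\mathbb K$ satisfying \eqref{eq:H}, bounded sets $F_n\subset[0,\infty)$ with $\lambda(F_n)=m_n$, and $C>0$ such that $\|S\chi_{F_n}\|\ge\gamma_nm_n/C$ for all $n$ and
\[
\|Su\|\le C\sup_n\,\sup\Big\{\int f|u|\Bigm|0\le f\le\gamma_n,\ \int f\le\gamma_nm_n\Big\},\qquad u\in\cU.
\]
\end{lemma}

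\begin{proof}
It suffices to treat $X=c_0$, since on a complementary subspace we may use the generator $-I$ and the input operator $0$.

Fix $n$. Choose an integer $N$ with $\ell:=m_n/N\le\min\{1,1/(n\gamma_n)\}$ and an integer multiple $p$ of $\ell$ with $p\ge1$. Put
\[
F_n=\bigcup_{i=0}^{N-1}[ip,ip+\ell).
\]
For an integer $q\geq1$ to be fixed below, let $h=\ell/q$, $D=Np/h$ and $\xi_k=\gamma_n\chi_{F_n}(kh)$ for $k\ge0$. Then $\xi_k=0$ for $k\ge D$ and $h\sum_k\xi_k=\gamma_nm_n$. Among any $p/h$ consecutive terms $\xi_k$, at most $q$ are nonzero.

Let $X_n=\mathbb K^D$ with the maximum norm, let $P$ be the nilpotent left shift on $X_n$, and set $A_n=(P-I)/h$ and $b_n=(\xi_0,\dots,\xi_{D-1})$. The semigroup
\[
e^{sA_n}=\sum_{k\geq0}\pi_k(s)P^k,\qquad\pi_k(s)=e^{-s/h}\frac{(s/h)^k}{k!},
\]
is contractive and tends to $0$ as $s\to\infty$. The coordinates of $e^{sA_n}b_n$ are the functions $f_j(s)=\sum_k\pi_k(s)\xi_{j+k}$, $0\leq j<D$. From $\sum_k\pi_k=1$ and $\int\pi_k=h$ we get
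\begin{equation}\label{eq:f1}
0\le f_j\le\gamma_n,\qquad\int f_j\le\gamma_nm_n.
\end{equation}
Moreover, $\int e^{-s}\pi_k(s)\,ds=h(1+h)^{-k-1}$ and $(1+h)^{p/h}\ge1+p\ge2$. Grouping the indices $k$ into blocks of length $p/h$ yields
\begin{equation}\label{eq:f2}
\int e^{-s}f_j(s)\,ds\le\gamma_nqh\sum_{i=0}^\infty2^{-i}=2\gamma_n\ell\le\frac2n.
\end{equation}
Finally, $f_0(s)/\gamma_n$ is the probability that $hY\in F_n$, where $Y$ is a Poisson variable with mean $s/h$. The variable $hY$ has mean $s$ and variance $sh$. By Chebyshev's inequality, $f_0\to\gamma_n$ on the interior of $F_n$ as $q\to\infty$. We fix $q$ so large that
\begin{equation}\label{eq:f3}
\int_{F_n}f_0\ge\gamma_nm_n/2.
\end{equation}

The $c_0$-sum of the spaces $X_n$ is $c_0$. On it, $T(t)=\bigoplus_ne^{tA_n}$ is a contraction semigroup. It is strongly continuous and strongly stable, because both properties hold on finitely supported vectors. By \eqref{eq:f2}, $z=((I-A_n)^{-1}b_n)_n$ belongs to $c_0$. Define $Bv=v(I-A_{-1})z$ for $v\in\mathbb K$. If $u\in\cU$ vanishes outside $(0,t)$, then \eqref{eq:f2} shows that $y_n=\int e^{sA_n}b_nu(s)\,ds$ has norm at most $2e^t\|u\|_\infty/n$. So $y=(y_n)_n\in c_0$, and comparing components gives
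\[
(I-A)^{-1}y=\int T(s)z\,u(s)\,ds=(I-A_{-1})^{-1}Su.
\]
Hence $Su=y\in c_0$, which proves \eqref{eq:H}. The two estimates follow from \eqref{eq:f3} and \eqref{eq:f1}.
\end{proof}

We can now answer the question from \cite[Sec.~4]{NS}.

\begin{theorem}\label{thm:c0}
For a Banach space $X$ the following are equivalent.
\begin{enumerate}
\item $X$ contains no complemented copy of $c_0$.
\item A system on $X$ is siISS if and only if it is $(L^1\cap L^\infty)$-sISS.
\item Every $L^\infty$-sISS system on $X$ is $E_\Phi$-sISS for some Young function $\Phi$.
\item Every $L^\infty$-sISS system on $X$ with $U=\mathbb K$ is siISS.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By Theorem \ref{thm:char}, a siISS system has finite $\kappa$ and is thus $(L^1\cap L^\infty)$-sISS. Suppose that some $(L^1\cap L^\infty)$-sISS system is not siISS. Then there is $\eps>0$ with $\eps<\kappa(r)<\infty$ for all $r>0$. Starting from $\delta_0=1$, choose recursively $u_n\in\cU$ with
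\[
\|u_n\|_\infty\le1,\qquad\|Su_n\|>\eps,\qquad(1+\|J_{1/n}B\|)\|u_n\|_1\le2^{-n}\delta_{n-1},
\]
then $h_n>0$ with $\|J_{h_n}Su_n\|>\eps$, and then $\delta_n\in(0,\delta_{n-1}]$ with $M\|J_{h_n}B\|\delta_n\le\eps/2$. Put
\[
g_n=\prod_{m>n}(1-|u_m|),\qquad v_n=g_nu_n.
\]
Since $0\le 1-g_n\le\sum_{m>n}|u_m|$, we have $\|u_n-v_n\|_1\le\delta_n$. By \eqref{eq:J},
\begin{equation}\label{eq:lower}
M\|Sv_n\|\ge\|J_{h_n}Sv_n\|\ge\eps/2.
\end{equation}
On the other hand, $|v_n|=g_n-g_{n-1}$ gives $\sum_n|v_n|\le1$ a.e., and also $\sum_n\|v_n\|_1\le1$. So $y_n=Sv_n$ satisfies \eqref{eq:wuc} with bound $\kappa(1)$. Lemma \ref{lem:c0} yields $(I-J_{1/n})Sv_n\to0$, while $\|J_{1/n}Sv_n\|\le M2^{-n}$ by \eqref{eq:J}. Hence $Sv_n\to0$, contradicting \eqref{eq:lower}.

(ii)$\Rightarrow$(iii). For an $L^\infty$-sISS system $\kappa$ is bounded. The system is siISS by (ii), and Theorem \ref{thm:young} applies.

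(iii)$\Rightarrow$(iv) follows from Theorem \ref{thm:char}.

(iv)$\Rightarrow$(i). If (i) fails, apply Lemma \ref{lem:real} with $m_n=1/n$ and $\gamma_n=n$. Then $\|Su\|\le C\|u\|_\infty$, so the system is $L^\infty$-sISS. But $\kappa(1/n)\ge1/C$ for all $n$, so it is not siISS.
\end{proof}

For an $E_\Phi$-sISS system, the gain constructed in \cite[Thm.~3.3]{NS} is larger than $\Phi$. The gain $\Phi$ itself is obtained in \cite[Thm.~3.9]{NS} under the global $\Delta_2$-condition. The next result shows exactly when that condition is needed.

\begin{theorem}\label{thm:gain}
Let $X$ be a Banach space and $\Psi$ an Orlicz function. The following are equivalent.
\begin{enumerate}
\item Every $E_\Psi$-sISS system on $X$ is siISS with gain $\Psi$.
\item $\Psi$ satisfies the global $\Delta_2$-condition, or $X$ contains no complemented copy of $c_0$.
\end{enumerate}
Consequently, if $X$ contains no complemented copy of $c_0$ and $B\ne0$, then $\Sigma(A,B)$ is siISS with gain $\mu\in\cK$ if and only if $\breve\mu$ is an Orlicz function and $\Sigma(A,B)$ is $E_{\breve\mu}$-sISS.
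\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). We verify condition (c) of Proposition \ref{prop:basic}(ii) for an $E_\Psi$-sISS system. Under the global $\Delta_2$-condition, $\int\Psi(|u_n|)\to0$ implies $\int\Psi(2^k|u_n|)\to0$ for every $k$. Hence $\|u_n\|_\Psi\to0$ and $Su_n\to0$, as in \cite{NS}.

Now let $X$ contain no complemented copy of $c_0$. We claim that, for $w_n\in\cU$ and $Q_n\in\mathcal L(X)$,
\begin{equation}\label{eq:claim}
\int\Psi(|w_n|)\to0\ \text{ and }\ Q_n\to0\text{ strongly}\quad\Longrightarrow\quad Q_nSw_n\to0.
\end{equation}
The hypotheses pass to subsequences, so it suffices to find one subsequence along which the conclusion holds. Let $g\ge0$ be a bounded measurable function vanishing outside some interval $(0,\tau)$, and let $K$ be a Lipschitz constant of $\Psi$ on $[0,2\|g\|_\infty]$. Distinguishing the cases $|w_n|\ge2g$ and $|w_n|<2g$, we see that
\[
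\Psi(g+|w_n|/2)\le\Psi(g)+\Psi(|w_n|)+K\chi_{(0,\tau)}|w_n|\quad\text{a.e.}
\]
By \eqref{eq:jensen}, $\limsup_n\int\Psi(g+|w_n|/2)\le\int\Psi(g)$. Starting from $g=0$, we can therefore select $n_1<n_2<\dots$ recursively so that
\[
\int\Psi\Big(\frac12\sum_{k=1}^N|w_{n_k}|\Big)<1\qquad\text{for all }N.
\]
Then $\|\sum_{k\le N}a_kw_{n_k}\|_\Psi\le2$ whenever $|a_k|\le1$. So $(Sw_{n_k})_k$ satisfies \eqref{eq:wuc}, and Lemma \ref{lem:c0} proves the claim.

Suppose that $\int\Psi(|u_n|)\to0$ but $\inf_n\|Su_n\|>0$. By \eqref{eq:jensen} we may pass to a subsequence, again denoted by $(u_n)$, with $\|J_{1/n}B\|\int_0^n|u_n|\to0$. For $v_n=\chi_{(0,n)}u_n$ and $w_n=u_n(n+\cdot)$, identity \eqref{eq:split} reads
\[
Su_n=J_{1/n}Sv_n+(I-J_{1/n})Sv_n+T(n)Sw_n.
\]
The first term tends to $0$ by \eqref{eq:J}. The other two do so by \eqref{eq:claim} and strong stability. This contradiction proves (c).

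(i)$\Rightarrow$(ii). If (ii) fails, choose $s_n>0$ with $\Psi(2s_n)\ge n\Psi(s_n)$. Apply Lemma \ref{lem:real} with $m_n=1/\Psi(2s_n)$ and $\gamma_n=1/(s_nm_n)$. Let $u\in\cU$ with $\int\Psi(|u|)\le1$, and let $0\le f\le\gamma_n$ with $\int f\le\gamma_nm_n$. Since $\int s_nf\le1$ and $\Psi(0)=0$, Jensen's inequality gives
\[
\Psi\Big(s_n\int f|u|\Big)\le s_n\int f\,\Psi(|u|)\le s_n\gamma_n=\Psi(2s_n).
\]
Hence $\int f|u|\le2$, and the system is $E_\Psi$-sISS. However, $u_n=s_n\chi_{F_n}$ satisfies $\int\Psi(u_n)\le1/n$ and $\|Su_n\|\ge1/C$. So $\Psi$ is not a gain.

The last assertion follows from (ii)$\Rightarrow$(i) and Lemma \ref{lem:convex}.
\end{proof}

In the situation of (i), the siISS estimate extends to all $u\in E_\Psi(0,t;U)$, since the truncations $u\chi_{\{|u|\le k\}}$ converge to $u$ in that space.

We return to the converse of \cite[Thm.~3.3]{NS}. For the rest of this section, \emph{$X$ is a complex Hilbert space and $T$ is strongly stable}. The relevant condition on the generator is that there is $R>0$ with
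\begin{equation}\label{eq:R}
i\omega\in\rho(A)\ \text{ for all real }|\omega|\ge R\quad\text{and}\quad K:=\sup_{|\omega|\ge R}\|(i\omega-A)^{-1}\|<\infty.\tag{R}
\end{equation}
Blake \cite{Bl} characterized asymptotic norm continuity on Hilbert spaces by resolvent conditions of this kind. The implication we need has a short direct proof.

\begin{lemma}\label{lem:R}
If \eqref{eq:R} holds, then there are $h,t_0>0$ with $\|T(t)(I-J_h)\|\le1/2$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}
Let $0<h\le1\le t$ and let $x\in D(A)$ be a unit vector. Put $\phi(s)=\max\{0,1-|2s/t-1|\}$, $y(s)=\phi(s)T(s)x$ and $g(s)=\phi'(s)T(s)x$, all extended by zero outside $[0,t]$. Then $y'-Ay=g$, so the Fourier transforms satisfy $(i\omega-A)\hat y(\omega)=\hat g(\omega)$. Treating $|\omega|<R$ and $|\omega|\ge R$ separately, we obtain
\[
|e^{i\omega h}-1|\,\|\hat y(\omega)\|\le Rh\|\hat y(\omega)\|+2K\|\hat g(\omega)\|.
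\]
As $\|y\|_2\le M\sqrt t$ and $\|g\|_2\le2M/\sqrt t$, Plancherel's theorem gives
\[
\|y(\cdot+h)-y\|_{L^2(\mathbb R;X)}\le M\sqrt t\,(Rh+4K/t).
\]
For $s\in[0,t]$, the vector $y(s+h)-y(s)$ differs from $\phi(s)T(s)(T(h)-I)x$ by at most $2M/t$ in norm. Moreover, $\|T(t)z\|\le M\|T(s)z\|$ for $z\in X$, and $\|\phi\|_2=\sqrt{t/3}$. Together with the density of $D(A)$, this shows
\[
\|T(t)(T(h)-I)\|\le\sqrt3\,M^2\big(Rh+(4K+2)/t\big).
\]
By averaging, $\|T(t)(I-J_h)\|$ obeys the same bound. Take $h$ small and $t_0$ large.
\end{proof}

If \eqref{eq:R} fails, we superpose many high frequencies. Their sum is weakly small in the mean over a prescribed initial interval. By the pigeonhole principle, as in Dirichlet's theorem on simultaneous approximation, their phases later line up on a set of any prescribed measure.

\begin{lemma}\label{lem:notR}
Suppose that \eqref{eq:R} fails, and let $a\ge0$ and $\eps,L>0$. Then there are $b\in X$ with $\|b\|\le1$ and a bounded set $F\subset(a,\infty)$ with $\lambda(F)=L$ such that
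\[
\Big\|\int_FT(s)b\,ds\Big\|\ge\frac L2\qquad\text{and}\qquad\Big\|\int_0^aT(s)b\,u(s)\,ds\Big\|\le\eps\|u\|_2\quad\text{for }u\in L^2(0,a).
\]
\end{lemma}

\begin{proof}
Choose an integer $d$ with $\eta:=d^{-1/4}\le\min\{1/4,\eps/(2\sqrt{a+1})\}$, and let $\tau=a+26^dL$. Since $T$ is bounded, the points of $\sigma(A)\cap i\mathbb R$ lie in the boundary of $\sigma(A)$ and are therefore approximate eigenvalues \cite[Prop.~IV.1.10]{EN}. So the failure of \eqref{eq:R} yields real numbers $\omega_k$ and unit vectors $x_k\in D(A)$ with $|\omega_k|\to\infty$ and $(i\omega_k-A)x_k\to0$. We have $\|T(s)x_k-e^{i\omega_ks}x_k\|\le Ms\|(i\omega_k-A)x_k\|$. Hence we can select $d$ terms, relabelled $1,\dots,d$, such that
\[
|\omega_j-\omega_k|\ge2d\quad(j\ne k),\qquad\|T(s)x_k-e^{i\omega_ks}x_k\|\le\eta/d\quad(0\le s\le\tau).
\]
Let $N$ be the maximum of $\|\sum_{k=1}^dc_kx_k\|$ over all $|c_k|\le1$, and fix a maximizer $(c_k)$. Averaging the squared norm over all choices of signs shows that $N\ge\sqrt d$.

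Divide the unit circle into $26$ equal arcs, each shorter than $1/4$. Sorting the points $s$ according to the arcs containing $e^{i\omega_1s},\dots,e^{i\omega_ds}$ partitions $(a,\tau)$ into $26^d$ measurable sets. One of them contains a set $F$ of measure $L$. Thus there are unimodular $z_k$ with $|e^{i\omega_ks}-z_k|\le1/4$ for $s\in F$. Put
\[
p(s)=\frac1N\sum_{k=1}^dc_k\bar z_ke^{i\omega_ks}x_k,\qquad b=p(0).
\]
Then $\|b\|\le1$ and $\|T(s)b-p(s)\|\le\eta\le1/4$ on $[0,\tau]$. For $s\in F$, the definition of $N$ shows that $p(s)$ lies within $1/4$ of the unit vector $N^{-1}\sum_kc_kx_k$. This proves the first estimate.

For $\|y\|\le1$ write $\langle p(s),y\rangle=\sum_k\alpha_ke^{i\omega_ks}$ with $\alpha_k=N^{-1}c_k\bar z_k\langle x_k,y\rangle$. The definition of $N$ gives $\sum_k|\langle x_k,y\rangle|\le N$. Since $|\langle x_k,y\rangle|\le1$, it follows that $\sum_k|\alpha_k|^2\le1/N\le\eta^2$. For $j\ne k$ we have $|\int_0^ae^{i(\omega_j-\omega_k)s}ds|\le1/d$, and therefore
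\[
\int_0^a|\langle p(s),y\rangle|^2ds\le a\sum_k|\alpha_k|^2+\frac1d\Big(\sum_k|\alpha_k|\Big)^2\le(a+1)\eta^2.
\]
Thus $\|\langle T(\cdot)b,y\rangle\|_{L^2(0,a)}\le2\eta\sqrt{a+1}\le\eps$. The Cauchy--Schwarz inequality gives the second estimate.
\end{proof}

\begin{theorem}\label{thm:hilbert}
Let $A$ generate a strongly stable semigroup on a complex Hilbert space. The following are equivalent.
\begin{enumerate}
\item $A$ satisfies \eqref{eq:R}.
\item Every $L^\infty$-admissible system $\Sigma(A,B)$ is siISS.
\item Every siISS system $\Sigma(A,B)$ with $\dim U<\infty$ is $E_\Phi$-sISS for some Young function $\Phi$.
\end{enumerate}
If \textup{(i)} fails, then each of \textup{(ii)} and \textup{(iii)} fails for an $L^2$-admissible system with $U=\mathbb C$.
\end{theorem}

\begin{proof}
Assume (i) and let $\Sigma(A,B)$ be $L^\infty$-admissible. By the closed graph theorem, $S\colon L^\infty(0,t;U)\to X$ has a finite norm $c(t)$ for every $t>0$. Define $\kappa_\tau(r)$ like $\kappa(r)$, but using only inputs that vanish outside $(0,\tau)$. Then $\kappa_\tau(r)\le c(\tau)<\infty$. Take $h$ and $t_0$ from Lemma \ref{lem:R} and let $t\ge t_0$. If $u$ is admitted in the definition of $\kappa_\tau(r)$, then so is $v=u(t+\cdot)$, and by \eqref{eq:split}
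\[
Su=S(\chi_{(0,t)}u)+T(t)(I-J_h)Sv+\int T(s)T(t)J_hBv(s)\,ds.
\]
Hence $\kappa_\tau(r)\le c(t)+\frac12\kappa_\tau(r)+M\|T(t)J_hB\|r$. We absorb the middle term and let $\tau\to\infty$ to get
\[
\kappa(r)\le2c(t)+2M\|T(t)J_hB\|\,r,\qquad r>0,\ t\ge t_0.
\]
So $\kappa$ is finite, and Theorem \ref{thm:c0} gives (ii). If $\dim U<\infty$, strong stability implies $\|T(t)J_hB\|\to0$ as $t\to\infty$. Then $\kappa(r)/r\to0$ as $r\to\infty$, and Theorem \ref{thm:young} gives (iii).

Now assume that (i) fails. Let either $w_n=1$ for all $n\geq1$ or $w_n=n$ for all $n\geq1$. Put $\eps_n=2^{-n-3}$ and $a_0=0$. Given $a_{n-1}$, apply Lemma \ref{lem:notR} with $a=a_{n-1}$, $\eps=\eps_n/w_n$ and $L=n$. Let $F_n$ be the resulting set and let $b_n$ be $w_n$ times the resulting vector. By strong stability there is $a_n\ge a_{n-1}+1$ such that $F_n\subset(a_{n-1},a_n)$ and $\|T(s)b_n\|\le\eps_n$ for $s\ge a_n$.

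Set $S_nu=\int T(s)b_nu(s)\,ds$. Then $\|S_n\chi_{F_n}\|\ge w_nn/2$. Splitting the integral at $a_{n-1}$ and $a_n$ gives
\begin{equation}\label{eq:Sn}
\|S_nu\|\le\eps_n(\|u\|_1+\|u\|_2)+Mw_n\int_{a_{n-1}}^{a_n}|u|,\qquad u\in L^1(0,\infty)\cap L^2(0,\infty).
\end{equation}
For $u(s)=e^{-s}$ this yields $\|(I-A)^{-1}b_n\|\le2\eps_n+Mne^{1-n}$. So $b=\sum_nb_n$ converges in $X_{-1}$, and we let $Bv=vb$ for $v\in\mathbb C$. If $u\in L^2(0,t)$, then $Su=\sum_nS_nu$ in $X_{-1}$. The last term in \eqref{eq:Sn} vanishes for large $n$, so the series converges absolutely in $X$. Thus the system is $L^2$-admissible. Since $\|\chi_{F_n}\|_1+\|\chi_{F_n}\|_2\le2n$, we also obtain from \eqref{eq:Sn} that
\[
\kappa(n)\ge\|S\chi_{F_n}\|\ge\frac{w_nn}2-2n\sum_{k\ne n}\eps_k\ge\frac{w_nn}4.
\]

For $w_n=n$ this is incompatible with the bound $\kappa(n)\le n\kappa(1)$ from \eqref{eq:kappa} unless $\kappa\equiv\infty$. The system is then not siISS, so (ii) fails. For $w_n=1$, summing \eqref{eq:Sn} gives $\|Su\|\le(M+1)(\|u\|_1+\|u\|_2)$. The system is then siISS by Theorem \ref{thm:char}(iii) with $\Phi(s)=s^2$. Since $\kappa(n)/n\ge1/4$, Theorem \ref{thm:young} shows that (iii) fails.
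\end{proof}

\section{Concluding remarks}
Condition \eqref{eq:R} holds for bounded analytic semigroups. It fails for the generator $A=\operatorname{diag}(-1/n+in)$ on $\ell^2$. Hence the converse of \cite[Thm.~3.3]{NS} is false even for diagonal systems on a Hilbert space with scalar input.

The restriction $\dim U<\infty$ in Theorem \ref{thm:hilbert}(iii) cannot be dropped. Let $T$ be any strongly stable semigroup on a Banach space which is not exponentially stable, so that $\|T(r)\|\ge1$ for all $r$. The system $\Sigma(A,I)$ is $L^1$-sISS and hence siISS. The inputs $u(s)=M^{-1}T(r-s)x$ on $(0,r)$, with $\|x\|\le1$, show that $\kappa(r)\ge r/M$. By Theorem \ref{thm:young}, the system is not $E_\Phi$-sISS for any Young function $\Phi$. This extends \cite[Thm.~3.8]{NS} from the translation semigroup to all such semigroups.

The counterexample in Theorem \ref{thm:c0} is consistent with \cite{APS}. By \cite[Thm.~1.1]{APS} it is $E_\Phi$-admissible for some Young function $\Phi$, but the admissibility constants on $(0,t)$ cannot stay bounded as $t\to\infty$. Finally, the proof of Theorem \ref{thm:hilbert} relies on Hilbert space geometry. We do not know which condition on $A$ should replace \eqref{eq:R} on general Banach spaces.

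\end{document}
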